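# How Well Can One Wrong Model Match All Horizons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The catch-all method of Xia and Tong replaces a panel of predictors, one for each horizon, by a single time series model. We determine when this can succeed for first-order vector autoregressions, assuming only second-order stationarity. A necessary condition is that the panel obey the Chapman–Kolmogorov equation up to a small error $\varepsilon$. We prove that this condition is also sufficient, up to logarithms. In any dimension $d$, one model matches the first $M$ predictors within a constant times $\varepsilon\log^2M$, whereas one-step fitting can err by order $\varepsilon M$. One model also matches all horizons within $\varepsilon$ times a power of $\log d$, unless $\varepsilon$ is exponentially small in $d$, when a power of $\log\log(1/\varepsilon)$ appears instead. A factor of order $\sqrt{\log\min(d,M)}$ is unavoidable. No mixing rate, spectral gap or true model is required. We draw consequences for autocovariances and for the choice of weights.

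## 1. Introduction

A Markov model forecasts by iterating one rule, so its forecasts at different horizons must agree with each other. Doob (1944) used this agreement to describe the stationary Gaussian Markov processes. A real series satisfies it only approximately, and small errors may accumulate under iteration. Two examples show what is at stake.

### 1.1 Two Examples

1. *Measurement error.* Observe an AR(1) series with coefficient $a$ through white noise that carries a fraction $\varepsilon$ of the total variance. The autocorrelation at lag $m\ge1$ is $(1-\varepsilon)a^m$. Least squares selects the coefficient $(1-\varepsilon)a$, which for $a$ close enough to 1 gives an error of order one at lag $1/\varepsilon$. The coefficient $a$ errs by at most $\varepsilon$ at every lag. Here the method of fitting is at fault.

2. *Large linear models.* Linear inverse models in climatology and Markov state models in molecular dynamics describe many variables by one matrix. They are checked by comparing direct and iterated forecasts; see Penland and Sardeshmukh (1995) and Prinz et al. (2011). The source of any discrepancy is usually unknown. If direct forecasts are nearly consistent with each other, must some matrix reproduce them all?

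### 1.2 The Objectives

Cox (1961) and Tiao and Xu (1993) fitted a wrong model separately at each horizon. Xia and Tong (2011) proposed to synthesize this panel into one model, arguing that poor matching of long-term features is often due to the fitting. They defined an optimal parameter and studied its estimation. This leaves open how good the optimal match is.

We answer that question for unrestricted vector autoregressions of order one. Up to logarithms, the best attainable error equals a quantity that can be read from the autocovariances without fitting anything.

## 2. The Matching Problem

Let $\{y_t\}$ be a second-order stationary series in $\mathbb R^d$, standardized to have mean zero and variance $I$. Its components may be lagged values or nonlinear functions of the observations. Put $C_m=\mathbf E\,y_{t+m}y_t^\top$. The best linear predictor of $y_{t+m}$ from $y_t$ is $C_my_t$, while the model $x_t=Ax_{t-1}+e_t$ predicts $A^my_t$. Throughout, $\|\cdot\|$ is the operator norm and $K$ is an absolute constant that may change from line to line.

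### 2.1 Matching Predictions

For $2\le M\le\infty$, define
$$
\delta_M=\min_A\sup_{m\le M}\|C_m-A^m\|.
$$
The number $\|C_m-A^m\|^2$ is the excess mean squared prediction error for the worst standardized linear combination of $y_{t+m}$. For a scalar Gaussian series, $\delta_\infty^2$ is the minimum of Xia and Tong's criterion $\tilde Q$.

The departure from the Chapman–Kolmogorov equation is
$$
D_{m,n}=C_{m+n}-C_mC_n,\qquad \varepsilon_M=\sup_{m+n\le M}\|D_{m,n}\|.
$$
Thus $D_{m,n}$ is the partial covariance of $y_{t+m}$ and $y_{t-n}$ given $y_t$. Since $\delta_M\le1$, the triangle inequality and the choice $A=C_1$ give
$$
\varepsilon_M/4\le\delta_M\le(M-1)\varepsilon_M. \tag{2.1}
$$
Our main result is that the lower bound is nearly the truth:
$$
\boxed{\ \delta_M\le K\varepsilon_M\min\bigl\{\log^2M,\ \log^K(d+2+|\log\varepsilon_M|)\bigr\}.\ } \tag{2.2}
$$
The first bound is free of the dimension and the second is free of the horizon. See Theorems A and B in the Appendix.

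The logarithms cannot be removed altogether. Theorem D gives series with $d=M$ and
$$
\delta_M\ge K^{-1}\varepsilon_\infty\sqrt{\log M}. \tag{2.3}
$$

Somalwar et al. (2026) computed the biases of one-step, multi-step and direct fits for partially observed linear systems. Sarich, Noé and Schütte (2010) bounded the error of Markov state models uniformly in time, using spectral information on an underlying reversible process. Inequality (2.2) uses only the observable series.

Mathematically, (2.2) is a stability theorem of Ulam type. Kazhdan (1982) proved such a theorem for unitary representations of amenable groups, and Johnson (1988) for amenable Banach algebras. Johnson (1986) treated scalar sequences. Choi (2013) and Kitaev (2024) studied related problems for idempotents. The averaging arguments of Kazhdan and Johnson do not apply directly here, because forecast matrices need not be invertible and $\ell^1(\mathbb Z_+)$ is not amenable. We know of no earlier dimension-free improvement of the order $M$ in (2.1).

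### 2.2 Matching Autocovariances

A stationary model with variance $I$ requires $\|A\|\le1$. Its innovation variance is then $I-AA^\top$ and its autocovariance function (ACF) is $A^m$. Let $\delta_M^*$ be defined as $\delta_M$, but under this constraint. Theorem C shows that
$$
\delta_M^*\le K\sqrt{\varepsilon_M}\,\log^3M,\qquad \delta_\infty^*\le(1+4d)\,\delta_\infty. \tag{2.4}
$$
Thus nearly consistent forecasts also guarantee a stationary model that matches the ACF.

## 3. Issues of Estimation

Suppose that estimates $\hat C_m$ satisfy $\max_{m\le M}\|\hat C_m-C_m\|\le\zeta$. The catch-all estimator minimizing $\max_{m\le M}\|\hat C_m-A^m\|$ has matching error at most $\delta_M+2\zeta$. It therefore attains (2.2) up to sampling error.

*Long lags are necessary.* Let $1\le L\le M/2$ and $\varepsilon\le L/M$. The sequences
$$
e^{-m/M}e^{-\varepsilon m/L}\quad\text{and}\quad e^{-m/M}e^{-\varepsilon\min(m,L)/L}
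$$
are convex and decrease to zero, so both are scalar ACFs. Both have $\varepsilon_\infty\le\varepsilon$ and $\delta_\infty\le\varepsilon$. They agree up to lag $L$ and differ by at least $\varepsilon M/(15L)$ at lag $M$. Hence any fit determined by the first $L$ autocovariances errs by at least $\varepsilon M/(30L)$ for one of them. This covers least squares and the population versions of Xia and Tong's APE($\le L$) and AYW($\le L$).

*Harmonic weights suffice in low dimension.* Let $\hat A$ minimize $\sum_{m=1}^{2M}m^{-1}\mathbf E\|y_{t+m}-A^my_t\|^2$. Then
$$
\max_{m\le M}\|C_m-\hat A^m\|\le\bigl(1+4d\sqrt{1+\log 2M}\bigr)\delta_{2M}. \tag{3.1}
$$
To see this, let $A$ attain $\delta_{2M}$ and put $f(m)=\hat A^m-A^m$. With $\|\cdot\|_F$ the Frobenius norm, optimality gives
$$\sum_{m\le2M}\|f(m)\|_F^2/m\le4d\,\delta_{2M}^2(1+\log2M).$$
The entries of $f$ lie in a space of sequences of dimension $2d$ that is closed under forward shifts. The orthogonal projection onto its restriction to $\{1,\dots,m\}$ has a diagonal entry at most $2d/m$. Shifting that coordinate to $m$ yields $\|f(m)\|_F^2\le4d\sum_{i<2m}\|f(i)\|_F^2/i$, and (3.1) follows. This last step is of the type used by Borwein and Erdélyi (2006).

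## 4. Concluding Remarks and Further Problems

For vector autoregressions, the accumulation of error over horizons is almost entirely avoidable by proper fitting. The worst-case loss is logarithmic, but we have not found its exact exponent, which for $\log M$ lies between $1/2$ and $2$. We do not know whether the square root in (2.4) is needed.

The matrix $A$ is unrestricted. We do not claim that it preserves a companion form, or that it is a transition matrix when $y_t$ consists of indicators. Nor do we claim that the catch-all criterion is easy to minimize.

## Appendix: Theoretical Justification

A *panel* is any sequence of real $d\times d$ matrices with $C_0=I$ and $\|C_m\|\le1$. Theorems A and B hold for all panels.

The plan is as follows. Lemma 1 turns a sequence into exact powers when its defect is small in a strong norm. Lemma 2 smooths a panel so that its defect becomes small in that norm. For Theorem B we first separate the time scales.

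### Factorization norms

A *kernel* is an array of matrices $X_{t,s}$ or $X_{t,s,r}$, indexed by integers $r\le s\le t$. Consider factorizations through Hilbert spaces,
$$X_{t,s}=\alpha_t\beta_s\qquad\text{or}\qquad X_{t,s,r}=\alpha_tZ_s\beta_r.$$
Let $|X|$ be the infimum of the product of the supremum norms of the factors. We identify a sequence $X_m$ with the kernel $X_{t-s}$, and write
$$\partial X_{t,s,r}=X_{t,r}-X_{t,s}X_{s,r}.$$

**(N1)** The norm is translation invariant and satisfies $|X_{t,s}Y_{s,r}|\le|X||Y|$. Direct sums show that it is countably subadditive, and that a block diagonal kernel has the largest norm of its blocks.

**(N2)** For partially defined functions $f,g$, multiplication by $1\{f(t)=g(s)\}$ or $1\{f(s)=g(r)\}$ does not increase the norm. To see this, tensor the factors with orthonormal vectors indexed by the values of $f$ and $g$.

**(N3)** If a sequence has $|X|<\eta$, then $X_m=VU^mW$ with $U$ orthogonal and $\|V\|\|W\|\le\eta$. Likewise, $|X_{t-s,s-r}|<\eta$ gives $X_{m,n}=VU_1^mZU_2^nW$ with $U_1,U_2$ orthogonal and $\|V\|\|Z\|\|W\|\le\eta$.

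For (N3), give bounded two-sided sequences of vectors the inner product $\operatorname{Lim}_s\langle x_s,x_s'\rangle$, where Lim is an invariant mean. Pass to the associated Hilbert space and put
$$(Ux)_s=x_{s-1},\quad (Wh)_s=\beta_sh,\quad (V^*h)_s=\alpha_s^*h,\quad (Zx)_s=Z_sx_s.$$

We use the following case of the commutant lifting theorem of Sz.-Nagy and Foias (1968). The real version follows by taking real parts.

> Let $U$ be orthogonal on $\mathcal H$, let $\mathcal L$ be a closed invariant subspace, and let $P^\perp$ project onto $\mathcal L^\perp$. If $X:\mathcal L\to\mathcal H$ is bounded and $XU=UX$, then there is $Y:\mathcal L\to\mathcal H$ with $YU=UY$, $P^\perp Y=P^\perp X$ and $\|Y\|=\|P^\perp X\|$.

Its use below was suggested by the projectivity of isometric Hilbert modules (Carlson et al., 1994).

**Lemma 1.** *Suppose that a sequence satisfies $G_0=I$, $|G|<\infty$ and $|\partial G|\le\eta\le1/3200$. Then some matrix $A$ satisfies $\|A^m-G_m\|\le12\eta(1+\|G_m\|)$ for all $m$.*

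*Proof.* We may assume $\eta>0$. Put $\rho=\sqrt{2\eta}\le1/40$. Applying (N3) twice and taking a direct sum, write
$$
G_n=\Phi U^nW,\qquad G_{m+n}-G_mG_n=\rho^2VU_1^mZU^nW,
$$
where $V,Z,W$ are contractions and $\Phi$ is bounded. Restrict $\Phi$ to the closed span $\mathcal M$ of the ranges of $U^nW$, $n\ge0$. Then $\Phi W=I$ and
$$
\Phi U^m(x-W\Phi x)=\rho^2VU_1^mZx\qquad(x\in\mathcal M).
$$
The space
$$
\mathcal L=\{(x,k):x\in\mathcal M,\ \Phi U^mx=\rho VU_1^mk\text{ for all }m\ge0\}
$$
is closed and invariant under $\hat U=U\oplus U_1$. It contains $(x-W\Phi x,\rho Zx)$ for every $x\in\mathcal M$, and its elements satisfy $\|\Phi x\|\le\rho\|k\|$.

Let $P(x,k)=(x,0)$. For $(x,k)\in\mathcal L$ we obtain
$$
\operatorname{dist}(P(x,k),\mathcal L)\le\|(W\Phi x,-\rho Zx)\|\le\rho\|(x,k)\|.
$$
Commutant lifting gives $Y$ with $\|Y\|\le\rho$ such that $F=P-Y$ maps $\mathcal L$ into itself and commutes there with $\hat U$. The operator $F^2-F=(I-P)Y-YF$ has norm at most $2\rho+\rho^2$. The binomial series therefore defines an idempotent
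$$
\Pi=\tfrac12\bigl[I+(2F-I)\{I+4(F^2-F)\}^{-1/2}\bigr]
$$
on $\mathcal L$, with $\|\Pi-F\|\le3\rho$. It commutes with $\hat U$, and $\|\Pi-P|_{\mathcal L}\|\le4\rho$.

For $(x,k)\in\Pi\mathcal L$ we get $\|k\|\le4\rho\|(x,k)\|$, so $\|k\|\le5\rho\|x\|$. The first components thus form a closed $U$-invariant space $\mathcal N\subset\mathcal M$, and
$$
\|\Phi x\|\le5\rho^2\|x\|\qquad(x\in\mathcal N). \tag{A.1}
$$
In particular, $\mathcal N\cap W\mathbb R^d=\{0\}$.

For $x\in\ker\Phi$, let $x'$ be the first component of $\Pi(x,\rho Zx)$. Then $\|x'-x\|\le5\rho\|x\|$. By (A.1), the map $x\mapsto x'-W\Phi x'$ of $\ker\Phi$ into itself is within $6\rho$ of the identity, so it is onto. Hence $\mathcal M$ is the direct sum of $\mathcal N$ and $W\mathbb R^d$.

Define $\Psi$ by $x-W\Psi x\in\mathcal N$, and put $A=\Psi UW$. Invariance of $\mathcal N$ gives $\Psi U=A\Psi$, so $A^m=\Psi U^mW$. By (A.1), $\|\Phi x-\Psi x\|\le5\rho^2(\|x\|+\|\Psi x\|)$, and therefore
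$$
\|\Phi x-\Psi x\|\le6\rho^2(\|x\|+\|\Phi x\|).
$$
Take $x=U^mWh$. ∎

### Smoothing

A *grid* consists of powers of two $N'\le L'=2^{J'}N'$ and an integer offset $a$. Its points are $a+N'\mathbb Z$. The *level* of a point is the largest $k\le J'$ for which it lies in $a+2^kN'\mathbb Z$.

For $s\le t$, the *pivot* $u$ of $(s,t)$ is the first grid point of highest level in $(s,t]$. The *type* of the pair is that level if it is below $J'$. The type is $J'+q$ if $(s,t]$ contains exactly $q+1$ points of level $J'$. If $(s,t]$ contains no grid point, the type is $-1$ and the pivot is the last grid point not exceeding $s$. Put $q=0$ for types below $J'$. We need three facts.

**(G1)** For each type there are partial functions $f,g$ such that $(s,t)$ has that type exactly when $f(t)=g(s)$. The common value is the pivot.

Indeed, type $k$ with $0\le k<J'$ means that $s$ and $t$ lie in the left and right halves of one grid block of length $2^{k+1}N'$, and the pivot is its midpoint. Type $J'+q$ means that the first top-level point after $s$ lies $qL'$ before the last one not exceeding $t$. Type $-1$ means that $s$ and $t$ have the same last grid point.

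**(G2)** We have $t-u\ge qL'$ and $u-s>-N'$.

**(G3)** If $(r,s)$ and $(s,t)$ have pivots $u$ and $v$, then $u\le v$ and the pivot of $(r,t)$ is one of them. Their two types determine which one it is, and also the type of $(r,t)$.

Now fix $N\le L$ and $\theta=(3/4)^{1/L}$. Consider grids with $N'\le N$, $L'\ge L$ and $J'<J$. Given matrices $C_m$, $m>-N$, with $\|C_m\|\le K\theta^m$, put
$$
R_{t,s}=C_{t-u}C_{u-s}.
$$
The average of $R_{t,s}$ over offsets modulo $L'$ is a sequence $G_{t-s}$, which we call the *smoothing* of $C$.

**Lemma 2.** *(i) We have $|G|\le KJ$. If $G'$ is the smoothing of a second such sequence $C'$ on the same grid, and $\|XC_m-C'_mX\|\le\eta\theta^m$, then $|XG-G'X|\le KJ\eta$.*

*(ii) Suppose that a matrix $\chi$ satisfies, whenever the indices are defined,*
$$
\|\chi\|\le K,\qquad\|[\chi,C_m]\|\le\eta\theta^m,\qquad\|\chi D_{m,n}\|\le\eta\theta^{m+n}.
$$
*Let $\tilde G$ be the smoothing of $C$ on any other permitted grid. Then*
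$$
\sup_{m\ge0}\|\chi(G_m-C_m)\|\le K\eta,\qquad|\chi(G-\tilde G)|\le KJ^2\eta,\qquad|\chi\,\partial G|\le KJ^3\eta.
$$
*If $\chi=I$ and $J^2\eta\le1$, then $|\partial G|\le KJ^2\eta$.*

*Proof.* By (G1), (G2) and (N2), the part of $R$ of a given type has norm at most $K(3/4)^q$. Summing gives $|G|\le KJ$. The same argument applies to
$$XC_aC_b-C'_aC'_bX=(XC_a-C'_aX)C_b+C'_a(XC_b-C'_bX),$$
which proves (i). The first bound of (ii) follows from $C_{t-s}-R_{t,s}=D_{t-u,u-s}$.

Let $R,R'$ come from two permitted grids with arbitrary offsets. If their pivots satisfy $u\le u'$, then
$$
R_{t,s}-R'_{t,s}=D_{t-u',u'-u}C_{u-s}-C_{t-u'}D_{u'-u,u-s}.
$$
Fix both types. The label $(u,u')$ is then a function of $t$ and also of $s$, so (N2) applies. Multiply by $\chi$ and move it next to $D$, at the cost of a commutator. In the second term, multiply the left factor by $\theta^{u'-u}$ and divide the right factor by the same number. Each resulting kernel has norm at most
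$$K\eta\sup\theta^{t-u}\le K\eta(3/4)^{\max(q,q')}.$$
The case $u>u'$ is symmetric. Summing over pairs of types gives
$$
|\chi(R-R')|\le KJ^2\eta, \tag{A.2}
$$
and the second bound follows by averaging.

With $u,v$ as in (G3),
$$
\partial R_{t,s,r}=C_{t-v}D_{v-s,s-u}C_{u-r}+
\begin{cases}D_{t-v,v-u}C_{u-r}&\text{if }(r,t)\text{ has pivot }u,\\ C_{t-v}D_{v-u,u-r}&\text{otherwise.}\end{cases}
$$
Fix the types of $(r,s)$ and $(s,t)$. Then $s$ determines both pivots, $t$ determines $v$, and $r$ determines $u$. By (G3), $t$ also determines $u$ in the first case, and $r$ also determines $v$ in the second. Every factor therefore depends on a single index.

By (G2), $v-u\ge(q-1)L$ and $t-v\ge q'L$. After moving $\chi$ next to $D$, this pair of types contributes at most $K\eta(3/4)^{q+q'}$. Thus $|\chi\,\partial R|\le KJ^2\eta$.

Finally, averaging over offsets $a,a'$ gives
$$
\partial G=\operatorname{ave}_a\partial R^a+\tfrac12\operatorname{ave}_{a,a'}(R^a-R^{a'})_{t,s}(R^a-R^{a'})_{s,r}.
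$$
Bound the first difference, multiplied by $\chi$, using (A.2). Bound the second by $KJ$, or by (A.2) when $\chi=I$. ∎

**Theorem A.** *For every panel and $2\le M<\infty$, we have $\delta_M\le K\varepsilon_M\log^2M$.*

*Proof.* Write $\varepsilon=\varepsilon_M$. We may assume that $\varepsilon\log^2M$ is below a small constant, since otherwise $A=0$ suffices. Choose a power of two $L$ with $2L\le M<4L$, let $\rho=2^{-1/L}$, and put
$$
\tilde C_m=\rho^mC_L^qC_j\qquad(m=qL+j,\ 0\le j<L). \tag{A.3}
$$
For $m\le M$ we have $\|\rho^{-m}\tilde C_m-C_m\|\le3\varepsilon$. Since $\|[C_j,C_L]\|\le2\varepsilon$, the defect of $\tilde C$ at $(m,n)$ is at most
$$(2n/L+2)\varepsilon\rho^{m+n}\le K\varepsilon\theta^{m+n}.$$

Apply Lemma 2 with $\chi=I$, $N'=N=1$ and $L'=L$. The smoothing has $G_0=I$, lies within $K\varepsilon$ of $\tilde C$, and satisfies $|\partial G|\le K\varepsilon\log^2M$. Lemma 1 gives $B$ with $\|B^m-\tilde C_m\|\le K\varepsilon\log^2M$. Take $A=B/\rho$ and use $\rho^{-M}\le16$. ∎

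### Passing to a contraction

The logarithmic losses here have the same origin as those in Peller's (1982) estimates for power-bounded operators. The last step of the next proof is Paulsen's (1984) similarity argument.

**Lemma 3.** *Let $L=2^J$ with $J\ge1$, and let $J^4\delta\le1$. Suppose that $\|B^j\|\le1+\delta$ for $j\le L$ and $\|B^L\|\le2/3$. Then there is a positive definite $\Sigma$ with $\|\Sigma^{\pm1}\|\le1+KJ^2\sqrt\delta$ such that $\Sigma^{-1/2}B\Sigma^{1/2}$ is a contraction.*

*Proof.* Put $B_k=B^{2^k}$ and $\Delta_k=\{(1+\delta)^2I-B_k^\top B_k\}^{1/2}$ for $k\le J$. For $k<J$,
$$
\|\Delta_k^2+B_k^\top\Delta_k^2B_k-\Delta_{k+1}^2\|\le K\delta.
$$
Recall that $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices. Polar decomposition therefore gives an isometry $V_k:\mathbb R^d\to\mathbb R^{2d}$ with $V_k\Delta_{k+1}$ within $K\sqrt\delta$ of the column $(\Delta_k;\Delta_kB_k)$. Define isometries $W_0=I$ and $W_{k+1}=(W_k\oplus W_k)V_k$, and put $O_k=W_k\Delta_k$. Then
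$$
\|O_{k+1}-(O_k;O_kB_k)\|\le K\sqrt\delta. \tag{A.4}
$$

Partition $[s,\infty)$ into maximal dyadic intervals of length at most $L$. Define $\beta_s:\mathbb R^d\to\ell^2(\mathbb Z;\mathbb R^d)$ to have component $O_kB^{a-s}$ on each such interval $[a,a+2^k)$, and to vanish elsewhere. Since $\|B^j\|\le K\theta^j$, telescoping gives $\|\beta_s^*\beta_s-I\|\le KJ\delta$.

For $t\ge s$, at most $J$ bisections of the interval containing $t$ produce the partition of $[t,\infty)$. By (A.4), the restriction of $\beta_s$ to $[t,\infty)$ is within $KJ\sqrt\delta\,\theta^{t-s}$ of $\beta_tB^{t-s}$. Hence
$$
\|\beta_t^*\beta_s-B^{t-s}\|\le KJ\sqrt\delta\,\theta^{t-s}.
$$

Let $u$ be the pivot of $(s-1,t)$ for the grid $(1,L)$ with offset zero. It is an endpoint in the partition of $[s,\infty)$, because otherwise $[s,t]$ would contain a point of higher level. Thus
$$
\beta_t^*\beta_s-B^{t-s}=(\beta_t^*\beta_u-B^{t-u})B^{u-s}.
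$$
Summing over types shows that the sequence $B^m$ has factorization norm at most $1+KJ^2\sqrt\delta$.

By (N3), $B^m=VU^mW$ with $\|V\|^2,\|W\|^2\le1+KJ^2\sqrt\delta$. Restrict $V$ to the closed span of the ranges of $U^nW$, $n\ge0$. There $VU=BV$ and $VW=I$. Hence $\Sigma=VV^*$ satisfies the stated bounds and $B\Sigma B^\top\preceq\Sigma$. ∎

### Removing the horizon

**Theorem B.** *Let $2\le M\le\infty$ and $\varepsilon>0$. Every $d\times d$ panel with $\varepsilon_M\le\varepsilon$ satisfies*
$$\delta_M\le K\varepsilon\log^K(d+2+|\log\varepsilon|).$$

*Proof.* By the extension (A.3), it suffices to treat $M=\infty$. We may also assume $C_m\to0$: replace $C_m$ by $\rho^mC_m$, and take a limit point of the resulting matrices $A$ as $\rho\uparrow1$.

Put $p=K_0+d+|\log\varepsilon|$, with $K_0$ a large absolute constant, and $\ell=\log p$. Write $X\approx Y$ for $\|X-Y\|\le\varepsilon\ell^K$, uniformly in all indices. For kernels, write $X\simeq Y$ for $|X-Y|\le\varepsilon\ell^K$. For any fixed $K$ we may assume $\varepsilon\ell^K\le1$, since otherwise $A=0$ suffices. Let $b$ be a power of two in $[p^4,2p^4)$, and put $N_k=b^{\max(k,0)}$.

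*Step 1: fast and slow parts.* We construct matrices $F_k,S_k,Q_k$, $k\ge0$, of norm at most $K$, with three properties.

- (a) Any two of the $F_k,S_k,Q_k,C_m$ commute up to $\approx$.
- (b) $F_k^2+S_k^2=I$, and the row and column with blocks $F_k,S_k$ have norm at most $1+2/\ell$.
- (c) $S_k\approx Q_kC_{N_k}$, and $F_kC_m\approx0\approx(I-S_k)C_m$ for $m\ge N_{k+1}$.

Fix $k$. Theorem A gives $B$ with $B^j\approx2^{-j/b}C_{jN_k}$ for $j\le b$. By Lemma 3, $B$ is similar to a contraction, with condition number at most $1+1/\ell$. Von Neumann's inequality gives $\|f(B)\|\le(1+1/\ell)\|f\|_\infty$ for bounded analytic $f$ on the unit disc, including rows and columns of such functions.

Let $\Theta$ be the Blaschke product whose zeros are the eigenvalues of $B$ of modulus above $1-p^{-2}$, counted with multiplicity. Normalize it to have real coefficients and $\Theta(0)>0$. Then $\Theta(0)\ge1-1/p$. The range of $\Theta(B)$ lies in the spectral subspace of the other eigenvalues. On that subspace, the Schur triangular form gives
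$$\|B^b\|\le(3b)^d(1-p^{-2})^{b-d}\le\varepsilon.$$
Thus $\Theta(B)B^b\approx0$.

Put
$$
g(z)=\frac\pi2\Bigl\{1-\frac{\operatorname{artanh}\Theta(z)}{\operatorname{artanh}\Theta(0)}\Bigr\},
$$
or $g=0$ if $\Theta=1$. Then $g(0)=0$ and $|\operatorname{Im}g|\le3/\ell$. Define $F_k,S_k,Q_k$ by evaluating at $B$ the functions
$$\cos g(z),\qquad \sin g(z),\qquad 2^{-1/b}z^{-1}\sin g(z).$$
Property (b) follows from $|\cos g|^2+|\sin g|^2=\cosh(2\operatorname{Im}g)$. By Schwarz's lemma, $z^{-1}\sin g$ is bounded, and both $\cos g$ and $1-\sin g$ are bounded analytic multiples of $\Theta$. This gives (c).

For (a), suppose that $\|X\|\le K$ and $[X,C_m]\approx0$ for all $m$. Then $[X,B^j]\approx0$ for $j\le b$. Since $\|B^b\|\le2/3$, we get $\|[X,B^j]\|\le\varepsilon\ell^K(3/4)^{j/b}$ for all $j$. The sequence $B^j$ is its own smoothing, so Lemma 2(i) gives $[X,B^j]\simeq0$. By (N3), $[X,f(B)]\approx0$ whenever $\|f\|_\infty\le K$. Apply this first with $X=C_n$, and then with $X=F_l,S_l,Q_l$.

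Properties (a) and (c) imply
$$
F_kS_l\approx0,\qquad S_kS_l\approx S_l\qquad(k<l). \tag{A.5}
$$

*Step 2: only $O(d)$ scales matter.* Let $\mathcal V_k$ be spanned by the left singular vectors of $S_k$ with singular value above $1/2$, and let $n_k=\dim\mathcal V_k$. By (A.5), $S_k\approx I$ on $\mathcal V_l$ for $k<l$. Hence $n_k$ is nonincreasing. We claim that
$$
1\le k<l\ \text{ and }\ n_{k-1}=n_{l+2}\quad\Longrightarrow\quad S_kF_l\approx0. \tag{A.6}
$$
Put $X=S_kF_l$. Both $(S_{k-1}-I)X$ and $S_{l+1}X$ have norm at most some $\eta=\varepsilon\ell^K$. If $\|X\|>100\eta$, a leading left singular vector $x$ of $X$ satisfies
$$\|(S_{k-1}-I)x\|\le0.01,\qquad\|S_{l+1}x\|\le0.01.$$
Since $S_{l+1}\approx I$ on $\mathcal V_{l+2}$ and $\|S_{l+1}\|\le2$, the distance from $x$ to $\mathcal V_{l+2}$ is at least $1/4$. Thus $\|S_{k-1}-I\|<1/2$ on $\mathcal V_{l+2}+\mathbb Rx$. This forces $n_{k-1}>n_{l+2}$ and proves (A.6).

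Let $\mathcal K$ consist of $0$, $1$, all $k\ge0$ within distance 2 of an index $j$ with $n_j>n_{j+1}$, and one larger index $k^*$ with $S_{k^*}\approx0$. It has at most $5d+3$ elements.

*Step 3: a partition of the identity.* Arrange $\mathcal K$ as the internal nodes of a binary search tree of depth $O(\ell)$. Its leaves, numbered from left to right, correspond to the gaps between successive elements of $\mathcal K$ and to the two ends.

For a leaf $j$, let $\xi_j$ be the product along the path from the root, using $F_k$ for a left turn at $k$ and $S_k$ for a right turn. Let $\xi_j'$ be the reversed product. Form the row $\Xi=(\xi_j)$ and the column $\Xi'=(\xi_j')$. Each is a product of $O(\ell)$ block diagonal matrices whose blocks are identities or are as in (b). Hence
$$
\Xi\Xi'=I,\qquad\|\Xi\|,\|\Xi'\|\le K,\qquad\Xi\operatorname{diag}(C_m)\,\Xi'\approx C_m. \tag{A.7}
$$

Put $E=\Xi'\Xi$, and let $E^0$ be its block tridiagonal part. We claim that
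$$
E\approx E^0. \tag{A.8}
$$
Consider entries $(i,j)$ with $i<j-1$ and last common ancestor $v$. If $i$ is not the last leaf to the left of $v$, its path next turns left at some node $w<v$. For fixed $v,w$, these entries form a block equal to a bounded column, times a product of $O(\ell)$ factors, times a bounded row. The product includes $F_w$ and $S_v$, so the block is $\approx0$ by (a), (b) and (A.5).

Otherwise $j$ is not the first leaf to the right of $v$, and the same argument applies to $F_v$ and $S_w$ with $w>v$. There are $O(\ell)$ choices of $w$ for each $v$. Nodes $v$ of equal depth use disjoint rows and disjoint columns. Summing over depths, and treating $j<i-1$ likewise, proves (A.8).

*Step 4: smoothing each part.* Call a leaf *active of index $k$* if it lies between nodes $k-1$ and $k$. The leftmost leaf is active of index 0. Every other leaf has $\xi_j\approx0\approx\xi_j'$, by (A.6) and the choice of $k^*$.

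For an active leaf, $\xi_j$ and $\xi'_j$ contain the factors of $\chi_k=S_{k-1}F_k$, where $S_{-1}=I$. Define
$$
C^{(k)}_m=\begin{cases}2^{-\lfloor m/N_{k+1}\rfloor}C_m,&m\ge0,\\ Q_{k-2}C_{m+N_{k-2}},&-N_{k-2}<m<0.\end{cases}
$$
The second case is empty for $k\le2$.

The hypotheses of Lemma 2(ii) hold with $\chi=\chi_k$, $N=N_{k-2}$, $L=N_{k+1}$ and $\eta=\varepsilon\ell^K$. To check this, first omit the scalar weights. When negative indices occur, $\chi Q_{k-2}C_N\approx\chi$ by (A.5). So $\chi C_m^{(k)}\approx\chi Q_{k-2}C_{m+N}$ for all $m>-N$, which gives $\chi D_{m,n}\approx0$. If any of $m,n,m+n$ is at least $L$, both terms of $\chi D_{m,n}$ are $\approx0$ by (c). The weights therefore do no harm, and they supply the required decay.

Let $G^{(k)}$ be the smoothing on the grid $(N_{k-2},N_{k+1})$, which has $O(\ell)$ levels. Lemma 2 gives
$$
|G^{(k)}|\le K\ell,\quad\chi_k(G_m^{(k)}-C_m)\approx0,\quad\chi_k\partial G^{(k)}\simeq0,\quad[E_{ij},G^{(k)}]\simeq0. \tag{A.9}
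$$
Neighbouring smoothings also agree on their overlap:
$$
S_kF_k(G^{(k)}-G^{(k+1)})\simeq0. \tag{A.10}
$$
To prove this, take $\chi=S_kF_k$. Let $C'$ equal $C^{(k)}$ at nonnegative indices and $C^{(k+1)}$ at negative ones. As above, $C'$ satisfies Lemma 2(ii) with $N=N_{k-1}$ and $L=N_{k+1}$. Both grids are permitted, so the two smoothings of $C'$ agree up to $\simeq$ after multiplication by $\chi$.

For $i=k,k+1$ we also have $\chi C_m^{(i)}\approx C'_m\chi$, with the decay appropriate to grid $i$. This follows from (c) for $m\ge0$. For $m<0$ it follows from $\chi Q_hC_{N_h}\approx\chi$, valid for $h<k$. Lemma 2(i) now gives (A.10).

*Step 5: reassembly.* Let $\mathbf G$ be block diagonal, with $G^{(k)}$ at the active leaf of index $k$ and zero elsewhere. Put $G=\Xi\mathbf G\Xi'$. By (A.9) and (A.10),
$$
E^0\{\mathbf G_m-\operatorname{diag}(C_m)\}\approx0,\qquad E^0\partial\mathbf G\simeq0,\qquad[\mathbf G,E^0]\simeq0.
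$$
These hold entry by entry, which suffices because each expression has only three block diagonals. By (A.8) and $|\mathbf G|\le K\ell$, they also hold with $E$ in place of $E^0$.

Since $\Xi E=\Xi$ and $E\Xi'=\Xi'$, we conclude from (A.7) that $G_m\approx C_m$, and
$$
\partial G=\Xi E(\partial\mathbf G)\Xi'+\Xi\,\mathbf G_{t-s}[\mathbf G_{s-r},E]\,\Xi'\simeq0.
$$
Replacing $G_0$ by $I$ changes $G$ by a kernel $\simeq0$, by (N2). As $|G|\le K\ell$, both conclusions survive this change. Lemma 1 completes the proof. ∎

### Stationary models

**Theorem C.** *The inequalities (2.4) hold for every standardized stationary series.*

*Proof.* For the first, write $\varepsilon=\varepsilon_M$. If $\varepsilon\le M^{-2}$, take $A=C_1$. If $\sqrt\varepsilon\log^3M$ is not small, take $A=0$.

Otherwise take $A$ from Theorem A, with error at most $\delta=K\varepsilon\log^2M$, and put $B=(1-2\delta)^{1/M}A$. Its error is at most $5\delta$, all its powers have norm at most $1+\delta$, and $\|B^M\|\le1-\delta$. Lemma 3 applies with $L\le KM^3$. It gives a contraction whose powers are within $K\sqrt\delta\log^2M$ of those of $B$.

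For the second, let $A$ attain $\delta=\delta_\infty$ and put $\lambda=1+2d\delta$. It suffices to find $I\preceq\Sigma\preceq\lambda^2I$ with $A\Sigma A^\top\preceq\Sigma$. The powers of the contraction $\Sigma^{-1/2}A\Sigma^{1/2}$ are then within $4d\delta$ of those of $A$. By damping both sequences and using compactness, we may assume that $A^m$ decays geometrically.

If no such $\Sigma$ exists, separation gives $X\succeq0$ with $\operatorname{tr}X(\Sigma-A\Sigma A^\top)<0$ throughout this range of $\Sigma$. Split $X-A^\top XA=Y_+^2-Y_-^2$ into positive and negative parts, with $Y_\pm\succeq0$. Maximizing over $\Sigma$ gives
$$\lambda\|Y_+\|_F<\|Y_-\|_F.$$

Since $A^\top XA+Y_+^2=X+Y_-^2$, an orthogonal matrix $\left(\begin{smallmatrix}\alpha&\beta\\\gamma&H_0\end{smallmatrix}\right)$ maps the column $(X^{1/2}A;Y_+)$ to $(X^{1/2};Y_-)$. Iteration gives
$$
Y_-=\sum_{m\ge0}H_mY_+A^m,\qquad H_m=\gamma\alpha^{m-1}\beta\quad(m\ge1).
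$$
The transfer function $\sum H_mz^m$ of an orthogonal matrix is contractive on the disc. Stationarity gives $C_m=W^*U^mW$ with $W$ isometric and $U$ orthogonal. Consequently $\|\sum H_mY_+C_m\|_F\le\|Y_+\|_F$.

Telescoping gives $\sum_j\|\gamma\alpha^j\|_F^2\le d$ and $\sum_j\|\alpha^j\beta\|_F^2\le d$. Split $\alpha^{m-1}$ into two nearly equal powers, and apply Cauchy–Schwarz separately to odd and even $m$. This yields $\sum_{m\ge1}\|H_m\|\le2d$, as in Boyd and Doyle (1987). Hence $\|Y_-\|_F\le\lambda\|Y_+\|_F$, a contradiction. ∎

### The lower bound

The following construction uses lacunary shifts, an idea going back to Foguel (1964).

**Theorem D.** *For every sufficiently large power of two $d$, there is a standardized stationary Gaussian series in $\mathbb R^d$ with*
$$\varepsilon_\infty\le3d^{-4}\qquad\text{and}\qquad\delta_d\ge K^{-1}d^{-4}\sqrt{\log d}.$$

*Proof.* Write $d=2^{J+1}$. Let $e_0,\dots,e_{d-1}$ be the coordinate vectors, with $e_i=0$ for $i\ge d$. Put $Se_j=e_{j+1}$ and
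$$
E_me_j=\sum_{k=1}^J\frac j{2^k}\,1\{j<2^k\le j+m\}\,e_{j+m-2^k}.
$$
Then $E_0=0$, $\|E_m\|\le J$, and $E_m=0$ for $m\ge2d$. Direct calculation gives
$$
(E_{m+n}-S^mE_n-E_mS^n)e_j=-\sum_{k=1}^J\frac n{2^k}\,1\{j+n<2^k\le j+n+m\}\,e_{j+m+n-2^k}.
$$
This operator has norm at most $\sum_{2^k>n}n2^{-k}\le2$.

Set $\tau=d^{-4}$, $\rho=2^{-1/d}$ and $C_m=\rho^m(S^m+\tau E_m)$. The spectral density of the ACF $\rho^mS^m$ is at least $I/(Kd)$, and the perturbation changes it by at most $K\tau dJ$. Hence $C_m$ is the ACF of a Gaussian series. Its defect is at most $2\tau+\tau^2J^2\le3\tau$.

Write $\delta_d=\tau h$. We may assume $h\le J$. Write the optimal matrix as $\rho(S+\tau X)$. Lag one gives $\|X\|\le3J$, so the terms of order two and higher in $(S+\tau X)^m$ total at most $\tau$ for $m\le d$. Thus
$$
\Bigl\|E_m-\sum_{l<m}S^{m-1-l}XS^l\Bigr\|\le h':=2h+1\qquad(m\le d). \tag{A.11}
$$

Put $g_k(n)=\sum_{l<n}X_{l+1-2^k,\,l}$, with entries outside the matrix taken as zero. For $j<2^k$, the $(j+m-2^k,j)$ entry of the sum in (A.11) is $g_k(j+m)$. Column 0 at lag $n$ gives
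$$
\sum_{k=1}^Jg_k(n)^2\le h'^2\qquad(d/2<n\le d).
$$
Row $i$ at lag $i+1$, restricted to the columns $2^k-1$, gives
$$
\sum_{k=1}^J\{1-2^{-k}-g_k(i+2^k)\}^2\le h'^2\qquad(0\le i<d).
$$
Add these $3d/2$ inequalities. Each pair $(k,n)$ with $d/2<n\le d$ appears in both families and contributes at least $(1-2^{-k})^2/2\ge1/8$. Therefore $h'^2\ge J/24$, which proves the theorem. ∎
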